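# Short Selling with Margin Risk, Recall Risk and an Unknown Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glover and Hulley determined when to close out a short position exposed to margin risk and recall risk, for a stock price that follows a geometric Brownian motion with known drift. We solve their problem when the drift must be learned from prices. The prior may be any non-degenerate distribution, with no moment or support condition. The position is closed when the cumulative return reaches a continuous surface in time and price, which is the only solution of an integral equation within an explicit admissible class. If any two distinct possible drifts sum to at most the squared volatility $\sigma^2$, the rule is a price threshold at each belief. If, in addition, the discount rate is positive and the drift is bounded below by an explicit constant, the prices at which the position is held form a single shrinking interval. For discount rates in $(0,\sigma^2)$ that constant is sharp, and without a lower bound there can be arbitrarily many holding intervals.

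## 1. Introduction

A short seller does not fully control the life of his position. A rising stock price generates margin calls, and he must cover when he can no longer fund them. The lender may also recall the borrowed stock. Both possibilities affect the time at which he should cover voluntarily.

Glover and Hulley (2022) formulated this decision as an optimal stopping problem and solved it for a geometric Brownian motion with known drift. Their main theorem says that the trader should cover when the price falls to a constant threshold, which degenerates in some parameter regimes. The threshold is very sensitive to the drift. In their base case, raising the drift by about three percentage points takes the trader from waiting for the price to halve to not trading at all. Three percentage points is also the standard error of a drift estimate based on a century of data. They therefore suggested adding parameter uncertainty and learning to the model.

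We carry out that extension for an arbitrary prior. A price rise now has three effects: it reduces the profit available from covering, it brings the collateral barrier closer, and it raises the trader's estimate of the drift. These effects compete, so the optimal rule need not be a one-sided rule in the price.

Our main result is Theorem 4.3. For every prior other than a point mass, the trader should cover when the cumulative log-return first reaches a surface $y_*(t,x)$ in time and price. The surface is finite and locally Lipschitz between the two known-drift thresholds associated with the ends of the prior's support, and infinite outside them. It is the unique admissible solution of an explicit integral equation, and it determines the value function. Now call a prior *bearish* if any two distinct points of its support sum to at most $\sigma^2$. For bearish priors the rule is again a price threshold, which depends on the current belief. This can fail for other priors.

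The belief moves with the price, so the set of prices at which the position is held on a given date is more complicated. For a bearish prior and a positive discount rate $r$, we show that it is a single shrinking interval whenever the drift is known to be at least
$$
\mu_\flat:=\frac{rc}{\kappa+c}-\frac{\sigma^2}{2}-\sqrt{\frac{\sigma^4}{4}+\frac{\sigma^2r\kappa}{\kappa+c}},\tag{1.1}
$$
where $\kappa$ is the sale price and $c$ is the collateral budget. When $0<r<\sigma^2$, this constant cannot be lowered, and bearish priors can produce any prescribed pattern of holding and covering at finitely many prices.

This paper belongs to the literature on optimal stopping with an unknown drift. Ekström and Lu (2011) treated the liquidation of an asset under a two-point prior. Ekström and Vaicenavicius (2016) allowed general priors, subject to integrability and regularity conditions. The closest work is Ekström and Wang (2024, Section 6), on closing a short position under recall risk. Their recall intensity depends on the drift, which ours does not, but their prior has two points and there is no collateral constraint. In these papers the payoff is proportional to the price, so the price can be eliminated from the state. Here the collateral barrier and the discounted sale proceeds prevent that reduction.

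Payoffs containing a strike have been studied under two-point priors by Décamps et al. (2005), Klein (2009), Ekström and Vannestål (2019), Xu and Yi (2020), and Gierens and Neumann (2025). The comparison between $\sigma^2$ and the sum of the two drifts is familiar from this literature, and Ekström and Vannestål showed that a put may be exercised at an upper boundary. Leung et al. (2018) found disconnected continuation regions numerically in a related Bayesian model. Our proofs adapt the gradient comparison method of De Angelis and Stabile (2019), the uniqueness argument of Peskir (2005), and the non-degeneracy estimate for obstacle problems of Caffarelli (1977).

Section 2 sets up the model and recalls the known-drift solution. Section 3 embeds the problem in a Markovian one and studies its free boundary. Section 4 proves the main theorem. Section 5 describes the resulting policy in terms of prices, and Section 6 compares it with the known-drift policy.

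## 2. Short Selling with Learning as an Optimal Stopping Problem

### 2.1. Modelling the stock price and the trader's beliefs

The stock price satisfies
$$
dX_t=\mu X_t\,dt+\sigma X_t\,dB_t,
$$
where $\sigma>0$ and $B$ is a standard Brownian motion. The drift $\mu$ is a real random variable with law $\pi$, independent of $B$. We assume only that $\pi$ is not a point mass, and we write $\underline\mu<\overline\mu$ for the possibly infinite ends of its support. The trader observes $X$, and $\mathfrak S$ denotes the stopping times of its augmented filtration.

Put $Y_t:=\ln(X_t/X_0)$ and $\nu(a):=a/\sigma^2-1/2$. By Bayes' rule, the conditional law of $\mu$ at time $t>0$ is $\pi_{t,Y_t}$, where
$$
\pi_{t,y}(da):=\frac{e^{\nu(a)y-\sigma^2\nu(a)^2t/2}}{L(t,y)}\,\pi(da),\qquad L(t,y):=\int e^{\nu(a)y-\sigma^2\nu(a)^2t/2}\,\pi(da).
$$
For $t>0$ these measures have Gaussian tails and are locally Lipschitz in $(t,y)$ in total variation. Their mean $m(t,y)$ is smooth, and differentiation gives
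$$
m_y=\frac{\operatorname{Var}_{\pi_{t,y}}(\mu)}{\sigma^2}>0,\qquad
m_t=\frac1{4\sigma^2}\iint(a-a')^2(\sigma^2-a-a')\,\pi_{t,y}(da)\,\pi_{t,y}(da').\tag{2.1}
$$
Since $m=\sigma^2/2+\sigma^2L_y/L$ and $L_t+\frac12\sigma^2L_{yy}=0$, we also have
$$
m_t+\tfrac12\sigma^2m_{yy}+(m-\tfrac12\sigma^2)m_y=0.\tag{2.2}
$$
As in any exponential family, $\pi_{t,y}$ concentrates at $\overline\mu$ and $m\to\overline\mu$ as $y\to\infty$, locally uniformly in $t$. The same holds for $\underline\mu$ as $y\to-\infty$.

To bound $m$, choose $A$ with $\pi(|\nu|\le A)\ge1/2$ and put $\bar y:=y/(\sigma^2t)$. The $\pi_{t,y}$-integral of $e^{\sigma^2t(\nu-\bar y)^2/2}$ is at most $2e^{\sigma^2t(A+|\bar y|)^2/2}$. Jensen's inequality then gives
$$
\int(\nu-\bar y)^2\,d\pi_{t,y}\le(A+|\bar y|)^2+\frac{2\ln2}{\sigma^2t}.\tag{2.3}
$$
Thus $m$ grows at most linearly in $y$, uniformly for $t$ bounded away from zero.

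The prior is **bearish** if
$$
a+a'\le\sigma^2\quad\text{for all distinct }a,a'\text{ in the support of }\pi.\tag{2.4}
$$
Every prior on $(-\infty,\sigma^2/2]$ is bearish. By (2.1), bearish priors satisfy $m_t\ge0$: time passing at an unchanged price is bad news for the short seller. We assume (2.4) only where stated.

### 2.2. The optimal time to close out a short sale

Let $r\ge0$ be the discount rate and $c\ge0$ the collateral budget. Recall occurs at an exponential time $\rho$ with rate $\lambda>0$, independent of $(\mu,B)$. Following Glover and Hulley, we treat the sale price $\kappa>0$ as a separate parameter. Set
$$
b:=\kappa+c,\qquad q:=\lambda+r,\qquad\mu_c:=\frac{rc}{b},\qquad\zeta:=\inf\{t\ge0\mid X_t\ge b\}.
$$
For $X_0=x$, the problem is
$$
\widetilde V(x):=\sup_{\tau\in\mathfrak S}J(x,\tau),\qquad J(x,\tau):=\mathsf E\Big(e^{-r(\tau\wedge\zeta\wedge\rho)}\big(\kappa-X_{\tau\wedge\zeta\wedge\rho}\big)\Big).\tag{2.5}
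$$
The problem is trivial for $x\ge b$, so we take $x<b$. All payoffs then lie in $[-c,\kappa]$. The value of a new short sale is $V(x):=\widetilde V(x)|_{\kappa=x}$.

### 2.3. The solution when the drift is known

Let $J_a$ denote the payoff functional when the drift is known to equal $a$, and put $U_a(x):=\sup_\tau J_a(x,\tau)-(\kappa-x)$. Glover and Hulley (2022; Proposition 3.1, Lemmas 4.1 and 4.2, and Theorem 4.3 in the arXiv version) proved that it is optimal to cover when $X\le z(a)$, and that $U_a>0$ exactly on $(z(a),b)$. The threshold is as follows.

- If $a\ge\mu_c$, then $z(a)=b$.
- If $r=0$ and $a<0$, then $z(a)=0$.
- If $r>0$ and $a<\mu_c$, then $z(a)\in(0,r\kappa/(r-a))$ is the unique root in $(0,b)$ of
$$
\int_z^b\big((r-a)u-r\kappa\big)\big((b/u)^{\gamma}-(u/b)^{\gamma}\big)u^{\nu(a)-1}\,du=0,\qquad\gamma:=\sqrt{\nu(a)^2+2q/\sigma^2}.\tag{2.6}
$$

The integral is a negative multiple of their function $H$. For $r>0$ it is negative on $(0,z(a))$, positive on $(z(a),b)$, and continuous in $a$. Hence $z$ is continuous when $r>0$.

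## 3. A Markovian Optimal Stopping Problem

### 3.1. Separating the price from the belief

Let $S:=(0,\infty)\times(0,b)\times\mathbb R$, and fix a Brownian motion $W$. For $p=(t,x,y)\in S$, let $R$ solve
$$
dR_s=\big(m(t+s,y+R_s)-\tfrac12\sigma^2\big)ds+\sigma\,dW_s,\qquad R_0=0,\tag{3.1}
$$
and set
$$
Z_s=(t+s,X_s,Y_s):=(t+s,\,xe^{R_s},\,y+R_s).
$$
By (2.3), equation (3.1) has a unique global strong solution, and that solution generates the same filtration as $W$. By the innovations theorem, $R$ has the law of the log-return under the prior $\pi_{t,y}$. All starting points are driven by the same $W$, and primes refer to a second starting point $p'$. Note that $Y_s-\ln X_s$ is constant in $s$.

Define $J(p,\tau)$ as in (2.5), and put
$$
f(t,x,y):=\big(r-m(t,y)\big)x-r\kappa.
$$
Integrating out $\rho$ and applying Itô's formula, we find that for $\tau\le\zeta$,
$$
J(p,\tau)=\mathsf E\Big(\int_0^\tau\lambda e^{-qs}(\kappa-X_s)\,ds+e^{-q\tau}(\kappa-X_\tau)\Big)=\kappa-x+\mathsf E\int_0^\tau e^{-qs}f(Z_s)\,ds.\tag{3.2}
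$$
For a known drift $a$, Itô's formula for $e^{-qs}X_s$ gives $|a|\,\mathsf E\int_0^\zeta e^{-qs}X_s\,ds\le b$. Averaging over $a$ shows that
$$
\mathsf E\int_0^\zeta e^{-qs}|f(Z_s)|\,ds\le2b.\tag{3.3}
$$
This bound also holds for the original process started at time zero, whatever the prior.

Let
$$
v(p):=\sup_\tau J(p,\tau),\qquad U(p):=v(p)-(\kappa-x),
$$
so that $0\le U(p)\le x$. Below, $K$ and $\delta$ denote positive constants that may change from line to line.

**Lemma 3.1.**

(a) *There is a positive continuous function $\phi$ on $S$ such that*
$$
v(t,x',y')-v(t,x,y)\ge(1-x'/x)\,\phi(t,x,y)\qquad\text{for }x'\le x,\ y'\le y.
$$
*In particular, $U$ is non-increasing in $y$. If $\pi$ is bearish, $U$ is also non-increasing in $t$.*

(b) *$U_a$ is non-increasing in $a$, and $U(t,x,y)\le\int U_a(x)\,\pi_{t,y}(da)$. If $\overline\mu<\infty$, then $U(t,x,y)\ge U_{\overline\mu}(x)$.*

(c) *If $\pi_{t_n,y_n}\to\delta_a$ weakly, then $U(t_n,x,y_n)\to U_a(x)$ uniformly in $x$.*

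(d) *$U$ is locally Lipschitz on $S$, and it extends continuously by zero to $x=b$.*

*Proof.* (a) Since $m_y>0$, pathwise comparison in (3.1) gives $R'\le R$. Hence $X'\le(x'/x)X$ and $\zeta\le\zeta'$. For $\tau\le\zeta$ it follows that
$$
J(p',\tau)-J(p,\tau)\ge(1-x'/x)\phi(p),\qquad\phi(p):=\mathsf E\Big(e^{-r\rho}\inf_{s\le\rho}X_s\Big).
$$
The ratio $\phi(p)/x$ is the $\pi_{t,y}$-integral of a fixed function with values in $(0,1]$, so $\phi$ is positive and continuous. If $m_t\ge0$, lowering $t$ also lowers $R$, and the same argument applies.

(b) The first and last claims follow from the same comparison. Regarding $\tau$ as a functional of the return path, we have
$$
J(p,\tau)=\int J_a(x,\tau)\,\pi_{t,y}(da),\tag{3.4}
$$
which gives the remaining claim.

(c) Unless $\rho>T$, the payoff depends only on $\rho$ and the path on $[0,T]$. The law of that path is continuous in the drift in total variation. Hence $\sup_{x,\tau}|J_{a'}(x,\tau)-J_a(x,\tau)|\to0$ as $a'\to a$, and the claim follows from (3.4).

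(d) Local Lipschitz continuity in $(t,y)$, uniformly in $x$, follows from (3.4) and $|J_a|\le b$. For a known drift, $\mathsf E e^{-q\zeta}=(x/b)^{\gamma-\nu(a)}$, so (3.2) gives
$$
U_a(x)\le\frac{(r+|a|)b}{q}\Big(1-(x/b)^{\gamma-\nu(a)}\Big)\le K(1+a^2)\ln(b/x).\tag{3.5}
$$
Together with (b), this shows that $U\to0$ as $x\uparrow b$, locally uniformly in $(t,y)$.

Now let $x'<x$, and use the same return path for both prices. At time $\zeta$ the lower price equals $bx'/x$. By the strong Markov property,
$$
\begin{aligned}
J_a(x',\tau)-J_a(x,\tau)&=\big(J_a(x',\tau)-J_a(x',\tau\wedge\zeta)\big)+\big(J_a(x',\tau\wedge\zeta)-J_a(x,\tau)\big)\\
&\le U_a(bx'/x)+b(1-x'/x).
\end{aligned}
$$
By (a), (3.4) and (3.5),
$$
0\le v(t,x',y)-v(t,x,y)\le K\ln(x/x')\int(1+a^2)\,\pi_{t,y}(da).\qquad\square
$$

### 3.2. The associated free boundary

Let $C:=\{p\in S\mid U(p)>0\}$, which is open, and let $\tau_p\le\zeta$ be the exit time of $Z$ from $C$. The gain process in the first expression of (3.2), stopped at $\zeta$, is bounded and continuous on $[0,\infty]$. Standard theory therefore applies (Karatzas and Shreve 1998, Appendix D; Peskir and Shiryaev 2006, Section 2). It shows that $\tau_p$ is optimal, and that every stopping time $\vartheta\le\zeta$ satisfies
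$$
U(p)\ge\mathsf E\Big(\int_0^\vartheta e^{-qs}f(Z_s)\,ds+e^{-q\vartheta}U(Z_\vartheta)\Big),\quad\text{with equality if }\vartheta\le\tau_p.\tag{3.6}
$$
In particular, $\{f>0\}\subseteq C$.

For $0<h\le1$ with $xe^h<b$, define a box and its exit time by
$$
Q_h(p):=\{(t+s,xe^u,y+u)\mid0\le s\le h^2,\ |u|\le h\},\qquad\theta:=h^2\wedge\inf\{s\mid|R_s|\ge h\}.
$$
Put $\omega:=1+2\sigma^2+2|m|$. The next lemma is our test for whether a state lies in the stopping region.

**Lemma 3.2.** *With $\vartheta:=\theta\wedge\tau_p$, we have*
$$
h^2\,\mathsf P(\theta<\tau_p)\le\mathsf E\int_0^\vartheta\omega(Z_s)\,ds.\tag{3.7}
$$
*Moreover, if $f\le-e^qh^{-2}\,\omega\sup_{Q_h(p)}U$ on $Q_h(p)$, then $U(p)=0$.*

*Proof.* On $\{\theta<\tau_p\}$ we have $\vartheta+R_\vartheta^2\ge h^2$. Before $\theta$, the drift of $s+R_s^2$ is at most $\omega(Z_s)$. This proves (3.7). Since $U(Z_\vartheta)=0$ on $\{\tau_p\le\theta\}$, (3.6) and (3.7) give
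$$
U(p)\le\mathsf E\int_0^\vartheta\Big(e^{-qs}f(Z_s)+h^{-2}\omega(Z_s)\sup_{Q_h(p)}U\Big)ds.
$$
Under the stated condition the integrand is non-positive. $\square$

By Lemma 3.1(a), $C=\{y<y_*(t,x)\}$, where
$$
y_*(t,x):=\inf\{y\mid U(t,x,y)=0\}\in[-\infty,\infty].
$$

**Proposition 3.3.** *The function $y_*$ is continuous as a map into $[-\infty,\infty]$, and it is locally Lipschitz where it is finite.*

*Proof.* Around any point of $S$, choose a ball $N$ and $h>0$ such that the boxes $Q_h(p)$, $p\in N$, lie in a compact subset of $S$. Fix $p\in N$ and let $\vartheta:=\theta\wedge\tau_p$. The constants below do not depend on $p$.

If $\varepsilon:=|p'-p|$ is small, Gronwall's inequality gives $|Z'_s-Z_s|\le K\varepsilon$ for $s\le\theta$, and in particular $\theta<\zeta'$. Apply (3.6) at both points with the same $\vartheta$. Using Lemma 3.1(d), the fact that $U(Z_\vartheta)=0\le U(Z'_\vartheta)$ on $\{\tau_p\le\theta\}$, and (3.7), we obtain
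$$
U(p')-U(p)\ge-K\varepsilon\big(\mathsf E\vartheta+\mathsf P(\theta<\tau_p)\big)\ge-K\varepsilon\,\mathsf E\vartheta.\tag{3.8}
$$

Next take $p'=(t,x,y-\varepsilon)$. Then $\Delta:=R-R'\ge0$, and before $\theta$,
$$
\dot\Delta_s\ge m(t+s,Y_s)-m(t+s,Y_s-\varepsilon)\ge\delta\varepsilon.
$$
By (3.2), we may rewrite (3.6) with $v$ in place of $U$ and $\lambda(\kappa-X_s)$ in place of $f(Z_s)$. Since $X'\le X$, Lemma 3.1(a) then yields
$$
U(p')-U(p)\ge\mathsf E\Big(e^{-q\vartheta}\big(v(Z'_\vartheta)-v(Z_\vartheta)\big)\Big)\ge\mathsf E\Big(e^{-q\vartheta}\big(1-e^{-\Delta_\vartheta}\big)\phi(Z_\vartheta)\Big)\ge\delta\varepsilon\,\mathsf E\vartheta.\tag{3.9}
$$

By (3.8) and (3.9), $|U_t|+|U_x|\le-KU_y$ wherever $U$ is differentiable in $N$, hence almost everywhere in $N$. So, within $N$, the function $U$ is non-increasing along every direction $(d_t,d_x,d_y)$ with $d_y\ge K(|d_t|+|d_x|)$.

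Thus, if $U(t,x,y)=0$, then
$$
y_*(t',x')\le y+K(|t'-t|+|x'-x|)
$$
for all nearby $(t',x')$. This proves upper semicontinuity. Lower semicontinuity holds because $C$ is open. Applying the last inequality at points of the graph gives the Lipschitz property. $\square$

### 3.3. Identifying the regimes

By Lemma 3.1(b), the known-drift threshold $z$ is non-decreasing. Put
$$
\underline z:=z(\underline\mu),\qquad\overline z:=\lim_{a\uparrow\overline\mu}z(a),
$$
with the convention $z(-\infty):=0$. The next result shows that beliefs affect the decision exactly between these two prices.

**Proposition 3.4.** *For $t>0$ and $x\in(0,b)$:*

(a) *$y_*(t,x)=-\infty$ if and only if $x\le\underline z$;*

(b) *$y_*(t,x)=+\infty$ if and only if $x\ge\overline z$.*

*Proof.* (a) If $x\le\underline z$, then $U(t,x,\cdot)=0$ by Lemma 3.1(b). Suppose that $x>\underline z$, and let $y\to-\infty$. If $\underline\mu$ is finite, then $U(t,x,y)\to U_{\underline\mu}(x)>0$ by Lemma 3.1(c). Otherwise $f(t,x,y)\to\infty$. In either case $y_*(t,x)>-\infty$.

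(b) Suppose that $x>\overline z$, which forces $\overline\mu\le\mu_c$. If $r>0$, then $\overline z=z(\overline\mu)$ and $U(t,x,y)\ge U_{\overline\mu}(x)>0$. If $r=0$, then $m<0$ and $f>0$. In either case $y_*(t,x)=\infty$. The case $x=\overline z$ follows by continuity.

Now suppose that $x<\overline z$. Choose $a<\overline\mu$ and $h$ with $xe^h<z(a)$. Every price $x'<z(a)$ satisfies $(r-a)x'\le r\kappa$, so $f\le(a-m)x'$ on $Q_h(t,x,y)$. As $y\to\infty$, we have $m\to\overline\mu>a$ uniformly on this box, so eventually $f\le-\delta\omega$ there. By Lemma 3.1(b), $U$ is bounded on the box by $b$ times the posterior mass of $(-\infty,a)$, which tends to zero uniformly. Lemma 3.2 gives $U(t,x,y)=0$ for large $y$. $\square$

## 4. Solution and Verification

### 4.1. Constructing the candidate solution

Given a continuous function $\beta:(0,\infty)\times(0,b)\to[-\infty,\infty]$, put $C_\beta:=\{y<\beta(t,x)\}$ and
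$$
\widehat U_\beta(p):=\mathsf E\int_0^\zeta e^{-qs}(f\mathbf 1_{C_\beta})(Z_s)\,ds.
$$
Let $n_s$ be the centred normal density with variance $\sigma^2s$. Girsanov's theorem and the reflection principle give the explicit form
$$
\widehat U_\beta(t,x,y)=\int_0^\infty\!\!\int_{-\infty}^{\ln(b/x)}e^{-qs}(f\mathbf 1_{C_\beta})(t+s,xe^u,y+u)\,\frac{L(t+s,y+u)}{L(t,y)}\Big(n_s(u)-n_s\big(2\ln\tfrac bx-u\big)\Big)\,du\,ds.\tag{4.1}
$$
The integral converges absolutely by (3.3). It also does so at $(0,x,0)$, where $L(0,0)=1$. Our replacement for the free-boundary equation (2.6) is
$$
\widehat U_\beta\big(t,x,\beta(t,x)\big)=0\qquad\text{wherever }\beta(t,x)\text{ is finite}.\tag{4.2}
$$

We call $\beta$ **admissible** if the following conditions hold.

- **(A1)** $\beta$ is continuous, and $\beta(t,x)<\infty$ for $x<\overline z$.
- **(A2)** $f(t,x,y)\le0$ whenever $y\ge\beta(t,x)$.
- **(A3)** There is no open rectangle on which $\beta(t,x)=\ln x+g(t)$ with $g$ real-valued and non-increasing.

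Condition (A2) forbids covering while the position is gaining value in expectation. On a rectangle of the kind excluded by (A3), the test $Y_t\ge\beta(t,X_t)$ would read $g(t)\le-\ln X_0$. So (A3) rules out close-outs that are triggered by the clock alone.

**Lemma 4.1.** *$U=\widehat U_{y_*}$ on $S$.*

*Proof.* Fix $x_0>0$. The process $Z$ preserves the surface $x=x_0e^y$. Write $u(t,y):=U(t,x_0e^y,y)$, restrict $f$ in the same way, and put
$$
\mathcal A:=\partial_t+\tfrac12\sigma^2\partial_{yy}+(m-\tfrac12\sigma^2)\partial_y-q.
$$
Take $\vartheta=s\wedge\zeta$ in (3.6), integrate against a non-negative test function, divide by $s$, and let $s\downarrow0$. This gives $\mathcal Au+f\le0$ in the sense of distributions. The equality case of (3.6) gives $\mathcal Au+f=0$ on $\{u>0\}$, where $u$ is therefore smooth.

Fix a compact rectangle. Since $u$ is Lipschitz on it, there is $K>0$ such that $u_{yy}\le K$ as a distribution, and $u_{yy}\ge-K$ on $\{u>0\}$.

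We claim that $y\mapsto u(t,y)+Ky^2$ is convex. If it were not, then after subtracting an affine function it would have an interior local maximum. This cannot happen where $u>0$, because the second derivative is positive there. It cannot happen where $u=0$, because $u\ge0$ and $Ky^2$ is strictly convex.

Hence $u_{yy}$ is locally bounded. The derivatives $u_t$ and $u_y$ vanish almost everywhere on $\{u=0\}$. So does $u_{yy}$, since $u_y(t,\cdot)$ is Lipschitz and vanishes on that set. Therefore $\mathcal Au=-f\mathbf 1_C$ almost everywhere.

Itô's formula holds for functions with bounded generalised derivatives $u_t,u_y,u_{yy}$ (Krylov 1980, Section 2.10). Apply it up to the exit times from an exhausting sequence of compact rectangles. These times increase to $\zeta$. The terminal terms tend to zero, because $u$ is bounded and vanishes at the barrier, and $q>0$. The integral terms converge by (3.3). $\square$

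**Lemma 4.2.** *The function $y_*$ is admissible.*

*Proof.* Condition (A1) follows from Propositions 3.3 and 3.4, and (A2) follows from $\{f>0\}\subseteq C$. Suppose that $y_*(t,x)=\ln x+g(t)$ on an open rectangle, with $g$ non-increasing.

We first show that $f=0$ on this part of the graph. Suppose instead that $f<0$ at one of its points $(t_0,x,\ln x+g(t_0))$. Start $Z$ from
$$
p_\varepsilon:=\big(t_0-\varepsilon,\ x,\ \ln x+g(t_0)-\varepsilon^2\big).
$$
Fix a small $h$ and put $\vartheta:=\varepsilon\wedge\inf\{s\mid|R_s|\ge h\}$. Since $Y-\ln X$ is constant and $g$ is non-increasing, $Z$ stays in $C$ until $\vartheta$. Also, $f(Z_s)\le-\delta$ until then. We have $\mathsf P(\vartheta<\varepsilon)=o(\varepsilon)$, and $U(Z_\vartheta)\le K\varepsilon^2$ on $\{\vartheta=\varepsilon\}$. So (3.6) gives $U(p_\varepsilon)\le-\delta\varepsilon+o(\varepsilon)<0$, which is impossible.

Consequently $m(t,y)=r-A(t)e^{-y}$ on an open set, where $A:=r\kappa e^{g}$. The function $A$ is smooth because $m$ is. Substitute this expression into (2.2). The coefficient of $e^{-2y}$ is $-A(t)^2$, so $A=0$. This contradicts $m_y>0$. $\square$

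### 4.2. Verifying the candidate solution

**Theorem 4.3.** *Let $\sigma,\lambda,\kappa>0$ and $r,c\ge0$, and let $\pi$ be any probability measure on $\mathbb R$ that is not a point mass.*

(a) *Equation (4.2) has exactly one admissible solution, namely $y_*$. It equals $-\infty$ for $x\le\underline z$ and $+\infty$ for $x\ge\overline z$, and it is finite and locally Lipschitz in between.*

(b) *For every initial price $x\in(0,b)$, an optimal stopping time and the value function for Problem (2.5) are*
$$
\tau_*=\zeta\wedge\inf\{t\in(0,\zeta)\mid Y_t\ge y_*(t,X_t)\},\qquad\widetilde V(x)=\kappa-x+\widehat U_{y_*}(0,x,0).
$$

(c) *If $\pi$ is bearish, then $y_*$ is non-increasing in $t$ and non-decreasing in $x$. Consequently*
$$
\tau_*=\zeta\wedge\inf\{t>0\mid X_t\le z_*(t,Y_t)\},
$$
*for a function $z_*$ that takes values in $[\underline z,\overline z]$ and is non-decreasing in both arguments.*

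*Proof.* (a) By Lemmas 4.1 and 4.2, $y_*$ is an admissible solution. Its stated properties are Propositions 3.3 and 3.4. Let $\beta$ be any admissible solution, and write $\widehat U:=\widehat U_\beta$.

*Step 1: $\widehat U\le U$.* Start $Z$ outside $C_\beta$. Since $\beta$ is continuous, $Z$ cannot enter $C_\beta$ without first meeting the graph of $\beta$, where $\widehat U=0$. By the strong Markov property, $\widehat U=0$ outside $C_\beta$. Now start $Z$ anywhere, and let $\tau\le\zeta$ be its exit time from $C_\beta$. The strong Markov property and (3.2) give
$$
\widehat U(p)=\mathsf E\int_0^\tau e^{-qs}f(Z_s)\,ds\le U(p).
$$

*Step 2: $\beta\le y_*$.* Suppose that $y_*<\beta$ at some point. Then $x<\overline z$ at that point by Proposition 3.4, so $\beta$ is finite there by (A1). By continuity, there are a rectangle $I$ around the point and a number $h>0$ such that
$$
Q_h(p)\subseteq\{y>y_*\}\qquad\text{for every }p=(t,x,\beta(t,x))\text{ with }(t,x)\in I.
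$$
On these boxes $\widehat U\le U=0$. Also $f<0$ on them, because $f\le0$ outside $C$ and $f$ is strictly decreasing in $y$. The strong Markov property gives
$$
0=\widehat U(p)\le\mathsf E\int_0^\theta e^{-qs}(f\mathbf 1_{C_\beta})(Z_s)\,ds.
$$
Before $\theta$, the process spends positive expected time in every non-empty relatively open subset of $Q_h(p)$. Hence $C_\beta$ does not meet $Q_h(p)$. That is,
$$
\beta(t+s,xe^u)\le\beta(t,x)+u\qquad\text{for }(t,x)\in I,\ 0\le s\le h^2,\ |u|\le h.
$$
Taking $s=0$ and exchanging the roles of the two prices shows that $\beta-\ln x$ is independent of $x$ on $I$. Taking $u=0$ shows that it is non-increasing in $t$. This contradicts (A3).

*Step 3: $\beta\ge y_*$.* Suppose that $\beta(t,x)<y<y_*(t,x)$ for some $p=(t,x,y)$. By Steps 1 and 2 and Lemma 4.1,
$$
0\le U(p)-\widehat U(p)=\mathsf E\int_0^\zeta e^{-qs}(f\mathbf 1_{C\setminus C_\beta})(Z_s)\,ds.
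$$
By (A2), $f\mathbf 1_{C\setminus C_\beta}$ is non-positive everywhere and strictly negative near $p$. This is a contradiction.

(b) Write $Z_t=(t,X_t,Y_t)$ for the original process. Define $\tau_\varepsilon$ like $\tau_*$, but with the infimum restricted to $t\ge\varepsilon$. By the Markov property at time $\varepsilon$ and Lemma 4.1, every $\tau\in\mathfrak S$ satisfies
$$
\begin{aligned}
J(x,\tau\vee\varepsilon)\le J(x,\tau_\varepsilon)&=J(x,\varepsilon)+\mathsf E\big(\mathbf 1_{\{\varepsilon<\zeta\}}e^{-q\varepsilon}U(Z_\varepsilon)\big)\\
&=J(x,\varepsilon)+\mathsf E\int_{\varepsilon\wedge\zeta}^\zeta e^{-qt}(f\mathbf 1_C)(Z_t)\,dt.
\end{aligned}
$$
As $\varepsilon\downarrow0$ we have $\tau_\varepsilon\downarrow\tau_*$. Bounded convergence and (3.3) give
$$
J(x,\tau)\le J(x,\tau_*)=\kappa-x+\widehat U_{y_*}(0,x,0).
$$

(c) Monotonicity in $t$ follows from Lemma 3.1(a). For monotonicity in $x$, suppose that $U(p)=0$ at $p=(t,x,y)$. Let $p'=(t,x',y)$, where $x^2/b<x'<x$.

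If $X'$ reaches $x$ at time $s$, then $Z'_s=(t+s,x,y+\ln(x/x'))$. This state lies outside $C$, because $U$ is non-increasing in $t$ and $y$. Hence $X'\le x$ until $\tau_{p'}$, and so $X=(x/x')X'<b$ until then. The stopping time $\tau_{p'}$ can therefore be used from $p$ without exhausting the collateral. Since $f(Z_s)\ge(x/x')f(Z'_s)$, we get
$$
0=U(p)\ge(x/x')\,U(p').
$$
Repeating this step with the same ratio shows that $U(t,x',y)=0$ for all $x'<x$. Finally, put $z_*(t,y):=\sup\{x<b\mid U(t,x,y)=0\}$, with $\sup\emptyset:=0$. Its monotonicity follows from Lemma 3.1(a), and its bounds follow from Proposition 3.4. $\square$

Since $m_y>0$, part (b) says that the trader covers when his drift estimate reaches a critical level depending on time and price. If $r>0$ and the support of $\pi$ shrinks to a point $a$, then $\underline z$ and $\overline z$ both tend to $z(a)$, and we recover the rule of Glover and Hulley.

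The hypothesis in part (c) cannot be dropped.

**Proposition 4.4.** *Let $r=0$, and let $\pi$ be supported on two points $a_0<0<a_1$. Then $y_*$ is non-decreasing in $x$ if and only if $\pi$ is bearish.*

*Proof.* Sufficiency is Theorem 4.3(c). For any prior, when $r=0$,
$$
\frac{U(p)}{x}=\sup_{\tau\le\zeta}\mathsf E\int_0^\tau-e^{-qs+R_s}\,m(t+s,y+R_s)\,ds.\tag{4.3}
$$
The right-hand side depends on $x$ only through $\zeta$, so it is non-increasing in $x$. Hence $y_*$ is non-increasing in $x$.

Suppose that $d:=(a_0+a_1-\sigma^2)/2>0$. The posterior depends only on $y-d\,t$, and $y_*$ is finite by Proposition 3.4. If $y_*$ were non-decreasing in $x$, we would therefore have $y_*(t,x)=d\,t+\text{const}$.

Take $p=(t,x,y)$ and $p'=(t,x',y)$ on this graph, with $x'<x$. Lemma 4.1 and the strong Markov property give
$$
0=\frac{U(p')}{x'}-\frac{U(p)}x=\frac1{x'}\,\mathsf E\big(e^{-q\zeta}U(Z'_\zeta)\big).
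$$
But $Z'_\zeta\in C$ on the event $\{d^{-1}\ln(b/x)<\zeta<\infty\}$, which has positive probability. This is a contradiction. $\square$

## 5. The Solution to the Short Selling Problem

### 5.1. The prices at which the position is held

Now let $c>0$ and $X_0=\kappa$. Theorem 4.3 gives $V(\kappa)=\widehat U_{y_*}(0,\kappa,0)$. The state stays on the surface $y=\ln(x/\kappa)$. From now on we restrict $U$ and $f$ to that surface, and use either $x$ or $y$ as the space variable. At time $t$ the position is held at the prices in
$$
C_t:=\{x\in(0,b)\mid\ln(x/\kappa)<y_*(t,x)\}.
$$
In the following statement, intervals may be empty.

**Theorem 5.1.**

(a) *If $r=0$, then for every prior $C_t$ is an interval with lower end $0$.*

(b) *If $r>0$, $\pi$ is bearish and $\underline\mu\ge\mu_\flat$, where $\mu_\flat$ is given by (1.1), then $C_t$ is an interval that is non-increasing in $t$.*

(c) *If $r>0$, $\pi$ is bearish, $\overline\mu\le r$ and $\sqrt{r-\underline\mu}-\sqrt{r-\overline\mu}\le\sigma$, then $C_t$ is an interval with upper end $b$ that is non-increasing in $t$. It is non-empty if and only if $m(t,\ln(b/\kappa))<\mu_c$.*

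*Proof.* (a) By (4.3) and Lemma 3.1(a), $U/x$ is non-increasing in both $x$ and $y$.

For the other parts, let $\pi$ be bearish. Then $C_t$ is non-increasing in $t$ by Lemma 3.1(a). Let $P_t\subseteq C_t$ be the set of prices at which $f>0$ at time $t$. On each component of $C_t$, the function $U$ tends to zero at both ends, so it has a positive interior maximum. At that maximum, the equation $\mathcal Au+f=0$ from the proof of Lemma 4.1 gives
$$
f=qu-u_t-\tfrac12\sigma^2u_{yy}>0.
$$
Thus every component of $C_t$ meets $P_t$, and it suffices to determine the shape of $P_t$.

Let $k_1,k_2,k_3$ be the first three cumulants of $\xi:=(r-\mu)/\sigma^2$ under $\pi_{t,y}$. Then $\partial_yk_1=-k_2$ and $\partial_yk_2=-k_3$. With $G(y):=e^yk_1$, we have
$$
f=\kappa(\sigma^2G-r),\qquad G'=e^y(k_1-k_2),\qquad G''=e^y(k_1-2k_2+k_3).
$$

(b) Put $\alpha_0:=r\kappa/(\sigma^2b)$, and note that $k_1>\alpha_0$ on $P_t$. If $P_t$ is not an interval, then $G$ has a local minimum between two points of $P_t$. At that minimum $k_1=k_2=:\alpha$ and $k_3\ge\alpha$. Also $\alpha>\alpha_0$, because $k_1$ is decreasing in $y$.

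Let $\eta:=\xi-\alpha$ and $d:=(r-\underline\mu)/\sigma^2-\alpha>0$, so that $\eta\le d$. Then
$$
0\le\int(d-\eta)\Big(\eta+\frac\alpha d\Big)^2d\pi_{t,y}=\alpha d-\frac{\alpha^2}d-k_3\le\alpha\Big(d-\frac\alpha d-1\Big).
$$
Hence $d\ge\frac12+\sqrt{\frac14+\alpha}$, and
$$
\frac{r-\underline\mu}{\sigma^2}=\alpha+d>\alpha_0+\frac12+\sqrt{\frac14+\alpha_0}=\frac{r-\mu_\flat}{\sigma^2}.
$$
This contradicts $\underline\mu\ge\mu_\flat$.

(c) Here $\xi\in[B^2,A^2]$ for some $0\le B<A\le B+1$. The variance bound of Bhatia and Davis (2000), obtained by integrating $(A^2-\xi)(\xi-B^2)\ge0$, gives
$$
k_2\le(A^2-k_1)(k_1-B^2)=k_1(A-B)^2-(k_1-AB)^2\le k_1.
$$
So $G$ is non-decreasing, and $P_t$ is an interval with upper end $b$. It is non-empty exactly when $f>0$ at $x=b$, which is the stated condition. $\square$

The base case of Glover and Hulley has $\sigma=0.3$, $r=0.05$, $\kappa=1$ and $c=50$. For these values, part (c) covers every prior on $[-0.087,\,0.045]$. Since $\mu_\flat\approx-0.042$, part (b) covers, for example, every prior on $\{-0.04,\,0.12\}$.

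### 5.2. Several holding intervals

The lower bound in Theorem 5.1(b) came from a moment inequality for $f$. We now show that it is also the exact bound for the stopping problem when $\mu_c<\sigma^2$, and in particular when $r<\sigma^2$.

**Theorem 5.2.** *Let $r>0$.*

(a) *If $\mu_c<\sigma^2$, then for every $a<\mu_\flat$ there is a bearish two-point prior on $[a,\infty)$ for which $C_1$ is disconnected.*

(b) *If $r<\sigma^2$, then for any disjoint finite sets $F_+,F_-\subset(0,b)$ there is a finitely supported bearish prior with $F_+\subseteq C_1$ and $F_-\cap C_1=\emptyset$.*

*Proof.* A finitely supported prior can be specified by its posterior at time $1$ and any one price. We shall also use the following estimate. Suppose that $\pi$ is bearish and that, for some $x_1\in(0,b)$ and $0<\eta\le\delta$:

- $f(1,x)\le0$ for $x\le x_1$;
- $f(1,x)\le\eta$ for all $x<b$;
- $f_t\le-\delta$ on $[1,2]\times[x_1,b)$.

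Then $f(t,x)\le(\eta-\delta(t-1))^+$ for all $t\ge1$ and $x<b$. By (3.2),
$$
U\le\eta^2/\delta\qquad\text{for }t\ge1.\tag{5.1}
$$

(a) Let $\alpha_0$ be as above, and put $\Lambda:=2\sqrt{3/\alpha_0}$. For small $\varepsilon>0$, define $A>B>0$ by
$$
(A-B)^2=1+\varepsilon^2,\qquad AB=\alpha_0e^{\Lambda\varepsilon}.
$$
Place the atoms at $r-\sigma^2A^2$ and $r-\sigma^2B^2$, with posterior weights in the ratio $B:A$ at time $1$ and price $be^{-\Lambda\varepsilon}$.

As $\varepsilon\downarrow0$, the lower atom tends to $\mu_\flat$, and the sum of the atoms tends to $2\mu_c-\sigma^2<\sigma^2$. So for small $\varepsilon$ the prior is bearish and is supported on $[a,\infty)$. By (2.1), $f_t\le-\delta$ on $[1,2]\times[b/2,b)$, uniformly in small $\varepsilon$.

Write $x=be^{w-\Lambda\varepsilon}$, so that $w<\Lambda\varepsilon$, and put $D:=A^2-B^2$. Direct calculation gives $f(1,x)=r\kappa(e^{\chi(w)}-1)$, where
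$$
\chi(w)=w+\ln\frac{A+Be^{Dw}}{B+Ae^{Dw}},\qquad\chi'(w)=1-\frac{D^2}{A^2+B^2+2AB\cosh(Dw)}.
$$
Thus $\chi(0)=0$, the function $\chi$ is concave on $(-\infty,0]$, and
$$
\varepsilon^{-3}\chi(\varepsilon s)\to\tfrac13\alpha_0s^3-s\qquad\text{locally uniformly in }s.
$$
The limiting cubic has roots $0$ and $\pm\Lambda/2$. In particular $\chi(-\Lambda\varepsilon)<0$, and concavity gives $\chi<0$ on $(-\infty,-\Lambda\varepsilon]$. Hence (5.1) applies with $x_1=b/2$ and $\eta=K\varepsilon^3$, so $U=O(\varepsilon^6)$ for $t\ge1$.

The prices with $w=-\Lambda\varepsilon/4$ and $w=3\Lambda\varepsilon/4$ belong to $C_1$, since $f>0$ there. Consider the box with $h=\Lambda\varepsilon/8$ based at time $1$ and $w=\Lambda\varepsilon/4$. On it, $f\le-\delta\varepsilon^3$, the weight $\omega$ is bounded, and $h^{-2}\sup U=O(\varepsilon^4)$. By Lemma 3.2, this intermediate price lies outside $C_1$ when $\varepsilon$ is small.

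(b) Choose a polynomial $P(s)=\sum_{j=0}^nc_js^j$ with $c_n<0$, such that $P(1/x)$ is positive on $F_+$ and negative on $F_-$. Then choose $x_1$ below all the given prices, so small that $P(1/x)<0$ for $x\le x_1$. Put $k:=r\kappa/\sigma^2$ and $c_j:=0$ for $j>n$, and define
$$
w_0:=1,\qquad(j+1)w_{j+1}:=kw_j+\varepsilon c_j.
$$
Then $w_j=(k^j/j!)(1+O(\varepsilon))$ uniformly in $j$, so these are perturbed Poisson weights. For small $\varepsilon$ they are positive, and we may choose $N>n$ with $kw_Nx_1^{-N}\le\varepsilon^2$.

Place atoms at $r-j\sigma^2$ for $0\le j\le N$, with posterior weights proportional to $w_jx^{-j}$ at time $1$ and price $x$. The two largest atoms sum to $2r-\sigma^2<\sigma^2$, so the prior is bearish. Moreover,
$$
f(1,x)=\sigma^2\,\frac{\varepsilon P(1/x)-kw_Nx^{-N}}{\sum_{j=0}^Nw_jx^{-j}}.
$$
This is negative for $x\le x_1$. For $x\ge x_1$, the denominator lies between $1$ and $2e^{k/x_1}$.

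On $[1,2]\times[x_1,b)$, the mean $m$ is bounded and the two largest atoms have posterior masses bounded away from zero, uniformly in small $\varepsilon$. So $f_t\le-\delta$ there by (2.1), and (5.1) gives $U=O(\varepsilon^2)$ for $t\ge1$.

For small $\varepsilon$ we have $f(1,\cdot)>0$ on $F_+$, so $F_+\subseteq C_1$. At each point of $F_-$ we have $f\le-\delta\varepsilon$ on a box whose size does not depend on $\varepsilon$. Lemma 3.2 then excludes these points from $C_1$. $\square$

Theorem 4.3 determines $C_t$ for every prior. However, when $r>0$ and the prior is not bearish, we do not bound the number of its components.

## 6. Comparison with the Known-Drift Policy

### 6.1. The impact of learning on the decision to sell short

When the drift is known and is at least $\mu_c$, a short sale has no value. The prior mean alone cannot give such a conclusion. Put equal masses at $a-n$ and $a+n$, and cover when the price leaves $(\kappa/2,\kappa+\varepsilon)$, where $0<\varepsilon<\min(c,\kappa/2)$. As $n\to\infty$, the exit time tends to zero and the exit side is determined by the sign of the drift. The expected payoff therefore tends to $\kappa/4-\varepsilon/2>0$, however large the prior mean $a$ is.

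### 6.2. The impact of learning on the holding period

The comparison with $\mu_c$ does govern long-lived positions. The relevant drift is the one that best explains why the price has not moved far.

**Proposition 6.1.** *Let $r>0$, and suppose that the support of $\pi$ has a unique point $a_\infty$ nearest to $\sigma^2/2$.*

(a) *If $a_\infty<\mu_c$, then each $x\in(z(a_\infty),b)$ lies in $C_t$ for all large $t$, and each $x<z(a_\infty)$ lies outside $C_t$ for all large $t$.*

(b) *If $a_\infty>\mu_c$, then $\tau_*$ is bounded by a deterministic constant.*

*Proof.* The point $a_\infty$ is the unique minimiser of $\nu^2$ on the support. Hence $\pi_{t,y}\to\delta_{a_\infty}$ as $t\to\infty$, locally uniformly in $y$. By (2.3) and Lemma 3.1(c), we also have $m\to a_\infty$ and $U\to U_{a_\infty}$, locally uniformly in $y$.

(a) The first claim holds because $U_{a_\infty}>0$ on $(z(a_\infty),b)$. For the second, choose $h$ with $xe^h<z(a_\infty)<r\kappa/(r-a_\infty)$. On the corresponding boxes $\sup U\to0$, and eventually $f\le-\delta$. So Lemma 3.2 applies.

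(b) By (2.3), $(r-m)x\le Kx(1+|\ln(x/\kappa)|)$ for $t\ge1$. Hence there is $x_1>0$ such that $f<0$ for $x\le x_1$ and $t\ge1$. There is also $T\ge1$ such that $m>\mu_c$ on $[x_1,b]$ for $t\ge T$, and then $f<0$ at those prices too. By (3.2), $U=0$ for $t\ge T$, so $\tau_*\le T$. $\square$

For every prior with full support, including every normal prior, $a_\infty=\sigma^2/2$. If $r>0$ and $\sigma^2/2>rc/(\kappa+c)$, such a trader therefore always covers by a fixed date.
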